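# Estimating the number of factors below the spectral phase transition: a sharp tail criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor whose strength is below the spectral phase transition creates no outlying eigenvalue, so estimators that count outliers miss it. We show that heavy tails can remove this barrier altogether. Dimension and sample size grow proportionally, and the factor distribution belongs to a class containing all scale mixtures of normals. We determine, up to constants, the smallest strength at which the true number of factors can be estimated consistently. This threshold is zero if and only if $\mathbb P(|f|>t)$ is not $O(t^{-4}\log t)$. For tail index $\alpha<4$, a polynomial-time estimator is consistent whenever the strength is of larger order than $n^{1/2-2/\alpha}\sqrt{\log n}$, and this condition is necessary. For $2<\alpha<4$, the loading space can be estimated in polynomial time at every fixed strength, with an overlap of optimal order. The lower bounds hold already for Gaussian errors, while the estimators require no moments, density or symmetry of the errors. As a by-product, a hardness conjecture of Lelarge and Miolane fails for heavy-tailed priors.

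## 1 Introduction

Factor models explain the dependence among many variables by a few latent ones, and the first step in using them is to decide how many latent variables there are. We study the model

$$y_i=\sqrt\theta\,Bf_i+e_i,\qquad i\in[n]=\{1,\dots,n\}.\tag{1.1}$$

Here $y_i\in\mathbb R^p$ is observed, $f_i\in\mathbb R^K$ contains the factors, and $e_i$ contains the idiosyncratic errors. The loading matrix $B$ has singular values of order one, so $\theta$ measures the strength of the factors. We ask how small $\theta$ can be if $K$ is to be estimated consistently from heavy-tailed data.

Earlier work on estimating $K$ falls into two groups. The first requires diverging strengths. It includes Bai and Ng (2002) and Ahn and Horenstein (2013), as well as the moment-free estimators of Yu et al. (2019) and Cen et al. (2026) for elliptical models. The second group allows bounded strengths and uses random matrix theory, as in Nadakuditi and Edelman (2008) and Fan et al. (2022). These methods count the factors above the phase transition of Baik et al. (2005). For Gaussian data, a factor below that transition cannot be detected consistently (Onatski et al., 2013).

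Qiu, Li and Yao (2025) carried the second approach over to heavy-tailed data. They derived a phase transition for the Spearman correlation matrix and proposed an estimator of the number $K_0\le K$ of factors above it. This leaves open whether the other $K-K_0$ factors are out of reach when the factors are heavy-tailed.

We show that they often are not. As an example, take multivariate $t(3)$ factors, standard normal errors, $B^\top B=I_K$ and $p/n\to c$. A tail index near three is typical of stock returns (Gopikrishnan et al., 1998). The formulas of Qiu et al. give $K_0=0$ for $\theta<\pi\sqrt c/9$. Our estimator returns $K$ for every fixed $\theta>0$, and even for $\theta\gg n^{-1/6}\sqrt{\log n}$. Informally, the inner product of two observations is $\theta f_i^\top f_{i'}$ plus noise of order $\sqrt n$. With tail index $\alpha$, the largest factors have size $n^{1/\alpha}$, so their products exceed this noise when $\alpha<4$.

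After transposition, this resembles sparse principal component analysis, and we borrow several ideas from that subject. They are the scan over submatrices (Berthet and Rigollet, 2013; Cai et al., 2015), selection by size (Johnstone and Lu, 2009), truncated power iteration (Yuan and Zhang, 2013), and reselection that exploits a decaying profile (Xu et al., 2025). Entrywise transformations of spiked matrices are studied by Perry et al. (2018) and Feldman (2023). Drees and Sabourin (2021) and Boulin and Bücher (2026) use extreme observations to find low-dimensional structure in tail dependence.

The closest results concern spiked matrices with a prior on the spike. Sparse priors can push the statistical threshold below the spectral one (Banks et al., 2018; Perry et al., 2018), and our lower bounds follow the second moment method of those papers. For a fixed sparse prior, however, the threshold stays positive, and the known tests below the spectral threshold take exponential time; see Nagda and Wein (2026). For Gaussian noise and priors with finite variance, Miolane (2017) and Lelarge and Miolane (2019) give variational formulas for the optimal estimation error. These formulas determine the recovery threshold implicitly. They do not address the number of factors, vanishing strength or unknown error distributions.

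This paper makes three contributions.

1. We identify the functional of the factor distribution that determines the threshold for estimating $K$, and characterize when that threshold is zero (Theorem 2.2 and Corollary 2.3).
2. For power tails we find the exact order of the smallest strength at which $K$ can be estimated, and attain it in polynomial time (Theorem 2.5).
3. We estimate the loading space in polynomial time below the spectral threshold, with an overlap of optimal order (Theorem 2.6). The same argument disproves Conjecture 10 of Lelarge and Miolane (2019) in the generality in which it is stated (Corollary 2.8).

We use the following notation. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\#S$ is the size of a set $S$. The $r$-th largest eigenvalue of $M$ is $\lambda_r(M)$, and $s_{\min}(M)=\min_{|v|=1}|Mv|$. We write $M[S]$ for a principal submatrix, and $M_S$ for $M$ with the rows outside $S$ set to zero. The set of nonzero rows is $\operatorname{supp}M$. "With high probability" (whp) means with probability tending to one, and TV is total variation distance.

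Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in Section 5.

## 2 Main results

### 2.1 Gram matrix of transformed differences

Let $N=\lfloor n/2\rfloor$. For $i\in[N]$ put

$$x_i=y_{2i}-y_{2i-1}=Bg_i+\varepsilon_i,\qquad g_i=\sqrt\theta\,(f_{2i}-f_{2i-1}),\qquad \varepsilon_i=e_{2i}-e_{2i-1}.$$

Let $\phi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and let $\chi(x)=1-e^{-x^2/2}$. Define

$$A=\big(\phi(x_{ij})\big)_{N\times p},\qquad G=AA^\top-\operatorname{diag}(AA^\top).$$

The bounded function $\phi$ controls the errors, but it distorts very large factors. We therefore measure the size of each row and retain only the set $\mathcal I$ given by

$$\mathcal E_i=\sum_j\chi(x_{ij})-\min_{i'}\sum_j\chi(x_{i'j}),\qquad \mathcal I=\{i:\mathcal E_i\le T_n\},\qquad T_n=\sqrt n\log n.$$

The noise level of the $k\times k$ principal submatrices of $G$ will be

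$$\ell_k=\sqrt{(n+p)\,k\log(eN/k)}\quad(1\le k\le N),\qquad \ell_k=\ell_N\quad(k>N).$$

Here $k$ may be real. The level is nondecreasing, and $\ell_{ak}\le\sqrt a\,\ell_k$ for $a\ge1$. Given a constant $\omega$, set

$$\mathcal N(S)=\#\{r:\lambda_r(G[S])>\omega\ell_{\#S}\},\qquad \widehat K_{\rm scan}=\max_{S\subset\mathcal I}\mathcal N(S),$$

with $\mathcal N(\emptyset)=0$.

To estimate the loading space, we start from an estimate $\widehat K\ge 1$ and a finite family of $N\times\widehat K$ matrices with orthonormal columns and support in $\mathcal I$. Let $\widehat X$ be the member that maximizes

$$J(X)=\lambda_{\min}(X^\top GX)-\omega\ell_{\#\operatorname{supp}X}.$$

The estimate is

$$\widehat{\mathcal B}=\text{column space of }\widehat DA^\top\widehat X,\qquad \widehat D=\operatorname{diag}\Big(N^{-1}\sum_i\phi'(x_{ij})\Big)_{j\le p}.\tag{2.1}$$

We write $\widehat{\mathcal B}_{\rm scan}$ when the family consists of the leading $\widehat K_{\rm scan}$ eigenvectors of each $G[S]$ with $S\subset\mathcal I$ and $\#S\ge\widehat K_{\rm scan}$, padded with zeros.

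Let $\Pi_B$ be the projection onto the column space of $B$. We measure accuracy by the overlap

$$\operatorname{ov}(\widehat{\mathcal B})=\min\{|\Pi_Bv|^2:v\in\widehat{\mathcal B},\ |v|=1\},$$

which is set to zero if $\dim\widehat{\mathcal B}\ne K$. This is the squared cosine of the largest principal angle between the two spaces.

### 2.2 Phase transition theory

**Assumption 1.** $K$ is fixed, $p/n\to c\in(0,\infty)$, and $\theta=\theta_n>0$ is bounded.

**Assumption 2.** $B^\top B\succeq I_K$, and the rows $b_j^\top$ of $B$ satisfy $\max_j|b_j|^2\le C_B/p$.

**Assumption 3.** The $f_i$ are i.i.d. copies of a vector $f$ whose law does not depend on $n$. Moreover, $\mathbb P(f=0)<1$, the vectors $f$ and $-f$ have the same law, and $\mathbb E(ff^\top\mid |f|)\succeq c_0|f|^2I_K$ for some $c_0>0$.

**Assumption 4.** The $e_i$ are i.i.d. and independent of the factors. There are constants $\delta>0$ and $\kappa\ge1$ such that $\min_j\mathbb Ee^{-\varepsilon_{1j}^2/2}\ge\delta$ and

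$$\mathbb E\exp\sum_j\{\varphi_j(\varepsilon_{1j})-\mathbb E\varphi_j(\varepsilon_{1j})\}\le\exp\Big(\frac\kappa2\sum_ja_j^2\Big)\tag{2.2}$$

whenever each $\varphi_j$ is $a_j$-Lipschitz with $|\varphi_j|\le a_j$. The tuning constant satisfies $\omega\ge50\kappa$.

Assumption 3 covers centered nondegenerate elliptical laws and vectors with i.i.d. symmetric coordinates. Assumption 4 requires no moments, and its first condition holds if the marginal laws of the errors are tight. Inequality (2.2) holds in each of the following cases:

- independent coordinates with arbitrary laws, with $\kappa=1$, by Hoeffding's lemma;
- $m$-dependent coordinates with arbitrary laws, with $\kappa=m+1$, by Hoeffding's lemma and Hölder's inequality;
- Gaussian errors with covariance $\Sigma$, with $\kappa=\max(1,2\|\Sigma\|)$, by Gaussian concentration.

The first result describes the structure of $G$. Put

$$D=\operatorname{diag}\big(\mathbb E\phi'(\varepsilon_{1j})\big),\qquad H=(B^\top D^2B)^{1/2},\qquad V=DBH^{-1},\qquad U=AV.$$

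The diagonal entries of $D$ lie in $[\delta\sqrt{2/\pi},1]$. Hence $H$ and $H^{-1}$ are bounded, and $V^\top V=I_K$. Let $F$ be the matrix with rows $g_i^\top$.

Below, $C$ denotes a constant that may change between occurrences. It depends only on $K,c,C_B,c_0,\delta,\kappa,\omega$, and in statements about power tails also on the law of $f$. It never depends on $n$ or $\theta$.

**Lemma 2.1 (Finite-rank structure).** *Under Assumptions 1–4, write*

$$G=UU^\top-\operatorname{diag}(UU^\top)+W.$$

*Whp, the following hold for all $k\ge1$, all $S\subset\mathcal I$ with $\#S\le k$, and all unit vectors $x$ supported in $\mathcal I$:*

*(a) $\|W[S]\|\le49\kappa\ell_k$;*

*(b) $\|(U-FH)_S\|^2\le C\ell_k$;*

*(c) $|A^\top x|^2\le|U^\top x|^2+Cn$.*

*In particular, $\widehat K_{\rm scan}\le K$ whp. This also holds in the model with $K=0$.*

For lower bounds we use the *Gaussian submodel*. There $e_i\sim N(0,I_p)$ and $B$ is random, independently of everything else. The $K$ columns of $B$ are supported on disjoint blocks of $q=\lfloor p/K\rfloor$ coordinates, with independent uniform entries $\pm q^{-1/2}$. Assumptions 2 and 4 hold for every realization, and $B^\top B=I_K$. Let $\mathbb P_\theta$ be the law of the data, so that $\mathbb P_0$ is the law with no factors.

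The threshold is governed by

$$\Gamma=\sup_{t>0}\,t^2\,h\big(\mathbb P(|f|>t)\big)\in(0,\infty],\qquad h(u)=\sqrt{\frac u{\log(e/u)}},\quad h(0)=0.$$

**Theorem 2.2 (Phase transition).** *Let Assumptions 1–4 hold with $\theta$ fixed. There is a constant $C_*$, depending only on $K,c,C_B,c_0,\delta,\kappa,\omega$, with the following properties.*

*(a) If $\theta\Gamma>C_*$, then $\mathbb P(\widehat K_{\rm scan}=K)\to1$. Moreover, there is $m>0$ such that $\operatorname{ov}(\widehat{\mathcal B}_{\rm scan})\ge m$ whp.*

*(b) If $\theta\Gamma\le1/C_*$, then in the Gaussian submodel*

$$\limsup_n\operatorname{TV}(\mathbb P_\theta,\mathbb P_0)\le\tfrac12\sqrt{C_*\theta\Gamma}\le\tfrac12,$$

*so no estimator of the number of factors is consistent under both laws. Moreover, $\mathbb E|\Pi_B\widehat v|^2\to0$ for every estimator $\widehat v$ with values in the unit sphere.*

Thus the critical strength is of order $1/\Gamma$.

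**Corollary 2.3 (Sharp tail criterion).** *If*

$$\limsup_{t\to\infty}\frac{t^4\,\mathbb P(|f|>t)}{\log t}=\infty,\tag{2.3}$$

*then the conclusions of Theorem 2.2(a) hold for every $\theta>0$. Otherwise, the conclusions of Theorem 2.2(b) hold for all sufficiently small $\theta>0$.*

**Remark 2.4.** Deleting coordinates of $f$ does not increase $\Gamma$, and the proof of (b) uses only the symmetry in Assumption 3. When $\theta\Gamma$ is small, the submodels with $0,1,\dots,K$ factors are therefore all close in total variation.

### 2.3 Estimation of the number of factors

The scan examines exponentially many subsets. For power tails, one subset is enough. We say that $f$ has *tail index* $\alpha$ if $t^\alpha\mathbb P(|f|>t)$ has a finite positive limit. Define

$$\widehat S=\{i:\omega\ell_1<\mathcal E_i\le T_n\},\qquad \widehat K_{\rm ext}=\mathcal N(\widehat S).$$

This estimator needs a single eigendecomposition and uses neither $\alpha$ nor $\theta$. By Lemma 2.1, $\widehat K_{\rm ext}\le\widehat K_{\rm scan}\le K$ whp.

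**Theorem 2.5 (Optimality of $\widehat K_{\rm ext}$).** *Let Assumptions 1–4 hold, and let $f$ have tail index $\alpha\in(0,4)$. Put*

$$\theta_n^*=n^{1/2-2/\alpha}\sqrt{\log n}.$$

*(a) If $\theta_n/\theta_n^*\to\infty$, then $\mathbb P(\widehat K_{\rm ext}=K)\to1$.*

*(b) If $\theta_n/\theta_n^*\not\to\infty$, then $\liminf_n\operatorname{TV}(\mathbb P_{\theta_n},\mathbb P_0)<1$ in the Gaussian submodel, so no estimator is consistent under both laws. If $\theta_n/\theta_n^*\to0$, this distance tends to zero.*

### 2.4 Estimation of the loading space

The set $\widehat S$ contains a vanishing fraction of the sample. To estimate the loadings, we enlarge it by repeated doubling.

We use the pivoting rule of Businger and Golub (1965). Given a matrix with $\widehat K$ columns, one *round* picks up to $\widehat K$ rows not picked in earlier rounds. Each pick is the available row farthest from the span of the previous picks of that round. The round ends early if that distance is zero or no row is left. For $\widehat K=1$, performing $k$ rounds selects the $k$ entries of largest modulus.

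With $\widehat K=\widehat K_{\rm ext}$, proceed as follows.

1. Put $k_0=\#\widehat S$. Let $X_0$ contain the leading $\widehat K$ eigenvectors of $G[\widehat S]$, padded with zeros.
2. While $k_{r+1}=2k_r\le N$, perform $k_{r+1}$ rounds on the rows of $GX_r$ indexed by $\mathcal I$, and call the selected set $S_{r+1}$. Let $X_{r+1}$ be an orthonormal basis of the column space of $(GX_r)_{S_{r+1}}$. Stop if the rank drops.
3. Apply (2.1) to the family $\{X_r\}$, and call the result $\widehat{\mathcal B}_{\rm ext}$.

This takes polynomial time. For $2<\alpha<4$ define

$$m_\alpha(\theta)=\theta^{\frac\alpha{4-\alpha}}\{\log(1/\theta)\}^{-\frac{\alpha-2}{4-\alpha}}\quad(\theta\le1/e),\qquad m_\alpha(\theta)=m_\alpha(1/e)\quad(\theta>1/e).$$

**Theorem 2.6 (Optimal overlap).** *Let Assumptions 1–4 hold, and let $f$ have tail index $\alpha\in(2,4)$. There is a constant $C$ such that, for every fixed $\theta>0$:*

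*(a) $\operatorname{ov}(\widehat{\mathcal B}_{\rm ext})\ge m_\alpha(\theta)/C$ whp;*

*(b) in the Gaussian submodel, $\limsup_n\mathbb E|\Pi_B\widehat v|^2\le Cm_\alpha(\theta)$ for every unit-vector estimator $\widehat v$.*

**Remark 2.7.** In the Gaussian submodel, data of a smaller strength can be simulated from data of a larger strength by adding noise and rescaling. So (b) implies that the overlap vanishes when $\theta_n\to0$. For $2<\alpha<4$ and $\theta_n^*\ll\theta_n\ll1$, the factors can thus be counted consistently, although no estimator is correlated with their loadings.

The doubling algorithm also applies to the spiked Wigner model

$$Y_{ij}=\sqrt{\lambda/n}\,\xi_i\xi_j+Z_{ij},\qquad i<j,$$

where the $\xi_i$ are i.i.d. with mean zero and variance one, and the $Z_{ij}$ are independent standard normal variables. The spectral threshold is $\lambda=1$, and estimating $\xi_i\xi_j$ by zero gives mean square error one. Lelarge and Miolane (2019, Conjecture 10 in the arXiv version) conjecture that beating this error is computationally hard whenever $\lambda<1$ lies above the statistical threshold.

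**Corollary 2.8.** *Suppose $\xi_1$ has tail index $\alpha\in(2,4)$. For every $\lambda>0$ there is a polynomial-time estimator $(\widehat M_{ij})$ with*

$$\limsup_n\binom n2^{-1}\sum_{i<j}\mathbb E(\xi_i\xi_j-\widehat M_{ij})^2<1.$$

The conjecture therefore needs a tail assumption. The corollary says nothing about priors with a finite fourth moment.

## 3 Examples

**Scale mixtures of normals.** Qiu et al. (2025) take $f=\sqrt w\,z$ with $z\sim N(0,I_K)$ independent of $w$, and errors with independent coordinates. Their assumptions imply ours with $\theta=1$, $c_0=1/K$ and $\kappa=1$. Conditioning on $z$ shows that (2.3) is equivalent to

$$\limsup_{s\to\infty}s^2\,\mathbb P(w>s)/\log s=\infty.$$

Under this condition, $K$ itself can be estimated consistently throughout their model, even when $K_0=0$.

**Student factors.** For multivariate $t(\alpha)$ factors, the results give the following boundaries.

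| Factor distribution | Order of the critical strength for estimating $K$ |
|---|---|
| Cauchy | $n^{-3/2}\sqrt{\log n}$ |
| $t(2)$ | $n^{-1/2}\sqrt{\log n}$ |
| $t(3)$ | $n^{-1/6}\sqrt{\log n}$ |
| $t(\alpha)$, $\alpha\ge4$ | $1$ |

For $t(3)$ factors, the optimal overlap at small fixed $\theta$ has order $\theta^3/\log(1/\theta)$. For $\alpha\ge4$, the Chernoff bound $\mathbb P(\chi^2_\alpha/\alpha<s)\le(es)^2$ shows that $\Gamma$ is bounded uniformly in $\alpha$. The critical fixed strength therefore jumps from zero to a positive value at $\alpha=4$.

**Factors that leave no trace in the covariance.** Let $f$ have tail index in $(2,4)$ and covariance $\Sigma_f$. For small $\theta$, take Gaussian errors with covariance $I_p-\theta B\Sigma_fB^\top$. Then $\operatorname{Cov}(y_i)=I_p$ exactly. Assumption 4 holds with $\kappa=2$, so Theorems 2.5(a) and 2.6(a) still apply.

## 4 Discussions

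Heavy tails in the errors and in the factors play different roles. A bounded transformation controls the former at the cost of a constant. The latter carry information that the leading eigenvalues of a full-sample matrix do not use, and under (2.3) this information reveals every factor.

The results have limits. Thresholds and overlaps are determined up to constants, and the lower bounds are minimax statements proved with Gaussian errors. The choice $\omega\ge50\kappa$ is conservative, and we have not studied finite-sample calibration. Polynomial time is proved for power tails, but not under (2.3) alone. Finally, the assumptions exclude pervasive factors and jointly elliptical models, in which factors and errors share one random scale.

## 5 Proofs

### 5.1 Some technical lemmas

We use standard net bounds (Vershynin, 2018, Chapter 4). The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a matrix is at most twice the maximum of its bilinear form on such nets. For a symmetric matrix, the absolute quadratic form suffices.

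**Lemma 5.1.** *Whp, for all $i\in[N]$,*

$$C^{-1}\min(|g_i|^2,n)-\omega\ell_1/2\le\mathcal E_i\le C|g_i|^2+\omega\ell_1/2.$$

*Consequently, $|g_i|^2\le CT_n$ for all $i\in\mathcal I$, and $|g_i|^2\le T_n/C$ implies $i\in\mathcal I$.*

*Proof.* Let $\zeta\sim N(0,1)$, and let $\psi_j$ be the characteristic function of $\varepsilon_{1j}$. Since $\varepsilon_{1j}$ is a difference of i.i.d. variables, $0\le\psi_j\le1$. The identity $e^{-x^2/2}=\mathbb E\cos(\zeta x)$ gives $\mathbb E\psi_j(\zeta)\ge\delta$ and

$$Q_j(t):=\mathbb E\chi(t+\varepsilon_{1j})-\mathbb E\chi(\varepsilon_{1j})=\mathbb E[\psi_j(\zeta)(1-\cos\zeta t)]\le t^2/2.$$

For a lower bound, let $t\neq0$ and use $1-\cos x\ge2\pi^{-2}\operatorname{dist}(x,2\pi\mathbb Z)^2$. The event $1-\cos\zeta t\le\eta\min(t^2,1)$ puts $\zeta$ within $3\sqrt\eta\min(1,1/|t|)$ of the lattice $(2\pi/|t|)\mathbb Z$. The normal density sums to at most $1+|t|$ over any translate of this lattice, so the event has probability at most $12\sqrt\eta$. Taking $12\sqrt\eta=\delta/2$ gives $Q_j(t)\ge(\delta\eta/2)\min(t^2,1)$.

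By Assumption 2,

$$\sum_j\min\{(b_j^\top g)^2,1\}\ge\frac{|g|^2}{\max(1,C_B|g|^2/p)}.$$

Hence $Q(g)=\sum_jQ_j(b_j^\top g)$ lies between $C^{-1}\min(|g|^2,n)$ and $C|g|^2$.

Condition on the factors. By (2.2), with probability at least $1-2/N$, each sum $\sum_j\chi(x_{ij})$ is within $2\sqrt\kappa\,\ell_1$ of its mean. Also, $0\le\min_iQ(g_i)\le Q(g_1)=O_P(1)$. Thus $\max_i|\mathcal E_i-Q(g_i)|\le5\sqrt\kappa\,\ell_1\le\omega\ell_1/2$ whp. The last assertion follows from $\ell_1=o(T_n)$ and $T_n=o(n)$. ∎

*Proof of Lemma 2.1.* The function $t\mapsto\mathbb E\phi(t+\varepsilon_{1j})$ is odd, has derivative $D_{jj}$ at zero, and has third derivative bounded by one. Conditionally on the factors, we can therefore write

$$A=FB^\top D+\Delta+Z.$$

The rows $z_i$ of $Z$ are independent and centered, with $\mathbb Ee^{v^\top z_i}\le e^{\kappa|v|^2/2}$ by (2.2). The rows of $\Delta$ satisfy $|\Delta_i|^2\le p(C_B|g_i|^2/p)^3$. By Lemma 5.1, whp

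$$\max_{i\in\mathcal I}|\Delta_i|^2\le CT_n^3/n^2\to0.\tag{5.1}$$

Let $\Pi=I_p-VV^\top$. Since $DB=VH$, we have $U=FH+(Z+\Delta)V$ and $A\Pi=(Z+\Delta)\Pi$. The matrix $W$ is the off-diagonal part of $(Z+\Delta)\Pi(Z+\Delta)^\top$.

It suffices to treat integers $k\le N$. Put $L_k=k\log(eN/k)$, so that $\max(k,\log N)\le L_k\le N$. For a unit vector $x$, let

$$T=\sum_{i\ne i'}x_ix_{i'}z_i^\top\Pi z_{i'}.$$

We decouple this sum. It is the average of $4\eta^\top\eta'$ over all subsets $\Lambda\subset[N]$, where $\eta=\sum_{i\in\Lambda}x_i\Pi z_i$ and $\eta'=\sum_{i\notin\Lambda}x_i\Pi z_i$. These two vectors are independent and obey the same subgaussian bound as $z_i$. For an independent $\zeta\sim N(0,I_p)$ and $s^2\le1/2$,

$$\mathbb Ee^{s\eta^\top\eta'/\kappa}\le\mathbb Ee^{s^2|\eta|^2/(2\kappa)}=\mathbb Ee^{s\eta^\top\zeta/\sqrt\kappa}\le\mathbb Ee^{s^2|\zeta|^2/2}\le e^{ps^2}.$$

Jensen's inequality gives $\mathbb Ee^{sT/(4\kappa)}\le e^{ps^2}$. Taking $s=\pm\sqrt{L_k/(n+p)}$ yields

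$$\mathbb P(|T|>24\kappa\ell_k)\le2e^{-5L_k}.$$

The nets for all sets of size $k$ contain at most $\binom Nk9^k\le e^{3.2L_k}$ vectors, and $\sum_ke^{-1.8L_k}\to0$. So whp the off-diagonal part of $(Z\Pi Z^\top)[S]$ has norm at most $48\kappa\ell_{\#S}$ for every $S$.

For unit vectors $x$ and $v$, the variable $x^\top Zv$ is subgaussian with variance proxy $\kappa$. The same union bound shows that whp

$$\|Z\|^2\le Cn,\qquad \|Z_SV\|^2\le CL_{\#S}\quad\text{for all }S.\tag{5.2}$$

By (5.1), $\|\Delta_S\|=o(\sqrt k)$ uniformly over $S\subset\mathcal I$ with $\#S\le k$. Removing the diagonal at most doubles a norm, so the terms of $W[S]$ involving $\Delta$ are $o(\sqrt{nk})=o(\ell_k)$. This proves (a). Parts (b) and (c) follow from (5.1), (5.2), $L_k\le\ell_k$ and the identity $|A^\top x|^2=|U^\top x|^2+|\Pi A^\top x|^2$.

Finally, $G[S]\preceq(UU^\top)[S]+W[S]$, and the first term has rank at most $K$. Hence $\lambda_{K+1}(G[S])\le\|W[S]\|<\omega\ell_{\#S}$. For $K=0$ the same proof applies with $U=0$ and $\Pi=I_p$. ∎

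Next we exhibit subsets on which all $K$ factors are visible. Let $\mu$ be a median of $|f|$. For $t>0$ with $t\ge\mu/2$, put

$$\pi_t=\mathbb P(t<|f|\le2t),\qquad \mathcal W_t=\{i\in[N]:t<|f_{2i}|\le2t,\ |f_{2i-1}|\le\mu\}.$$

On $\mathcal W_t$ we have $\sqrt\theta(t-\mu)\le|g_i|\le4\sqrt\theta\,t$.

**Lemma 5.2.** *Let $\nu=N\pi_t\ge1$. Outside an event of probability at most $C/\nu$, we have $\nu/4\le\#\mathcal W_t\le2\nu$. If in addition $\mathcal W_t\subset\mathcal I$ and the conclusions of Lemma 2.1 hold, then*

$$s_{\min}(U_{\mathcal W_t})^2\ge C^{-1}\theta t^2\nu-C\ell_\nu,\qquad \lambda_K(G[\mathcal W_t])\ge C^{-1}\theta t^2\nu-C\theta t^2-C\ell_\nu.$$

*Proof.* The count $\#\mathcal W_t$ is binomial with mean in $[\nu/2,\nu]$. Let $M=\sum_{i\in\mathcal W_t}g_ig_i^\top$. The cross terms in $\mathbb EM$ vanish by symmetry, so Assumption 3 gives $\mathbb EM\succeq(c_0/2)\theta t^2\nu I_K$. In Frobenius norm, $\mathbb E\|M-\mathbb EM\|_F^2\le\nu(16\theta t^2)^2$. Chebyshev's inequality gives the bounds on the count, together with $M\succeq(c_0/4)\theta t^2\nu I_K$.

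The first displayed inequality now follows from Lemma 2.1(b). That lemma with $k=1$ also bounds the diagonal of $UU^\top$ on $\mathcal W_t$ by $C\theta t^2+C\ell_1$. Weyl's inequality and Lemma 2.1(a) then give the second. ∎

**Lemma 5.3.** *Suppose that whp $\widehat K=K$ and $J(\widehat X)\ge mn$, where $m\in(0,1]$ is fixed. Then the estimate (2.1) satisfies $\operatorname{ov}(\widehat{\mathcal B})\ge m/C$ whp.*

*Proof.* By Lemma 2.1(a), $s_{\min}(U^\top\widehat X)^2\ge J(\widehat X)$. By part (c), every unit vector $x$ in the column space of $\widehat X$ therefore satisfies $|U^\top x|^2/|A^\top x|^2\ge m/C$.

Uniformly in $j$, we have $|\mathbb E\widehat D_{jj}-D_{jj}|\le\mathbb E\min(1,|b_j||g_1|)\to0$. Hoeffding's inequality then gives $\|\widehat D-D\|=o_P(1)$. Put $v=\widehat DA^\top x$, so that $|v|\le|A^\top x|$. Since $B^\top DA^\top=HU^\top$,

$$\|B\|\,|\Pi_Bv|\ge|B^\top v|\ge|HU^\top x|-o_P(1)|A^\top x|\ge\{\sqrt m/C-o_P(1)\}|A^\top x|,$$

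uniformly in $x$. Thus $x\mapsto v$ is injective on that column space, and the bound follows. ∎

The following deterministic lemma shows that doubling preserves the signal.

**Lemma 5.4.** *There is $\Lambda_K$ with the following property. Let $G$ be symmetric and let $U$ have $K$ columns, both with rows indexed by $\mathcal I$. Let $\tau_k>0$ be nondecreasing, with $\tau_{ak}\le\sqrt a\,\tau_k$ for $a\ge1$. Let $k_0\le k_*\le N$, and assume:*

*(i) $\|(G-UU^\top)[S]\|\le\tau_k$ whenever $k\ge k_0$ and $\#S\le k$;*

*(ii) for each integer $k\in[k_0,k_*]$, some $S$ with $\#S\le k$ has $s_{\min}(U_S)^2\ge\Lambda_K\tau_k$;*

*(iii) $X_0$ has $K$ orthonormal columns, $\#\operatorname{supp}X_0\le Kk_0$, and $s_{\min}(U^\top X_0)^2\ge3\tau_{Kk_0}$.*

*Then Step 2 of the algorithm keeps rank $K$ as long as $k_r\le k_*$, and these iterates satisfy*

$$\#\operatorname{supp}X_r\le Kk_r,\qquad s_{\min}(U^\top X_r)^2\ge3\tau_{Kk_r},\qquad \lambda_{\min}(X_r^\top GX_r)\ge2\tau_{Kk_r}.$$

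*Proof.* We first claim that if $k$ rounds on a matrix $Y$ select the set $S'$, then

$$|Y_Sv|^2\le(1+4^K)|Y_{S'}v|^2\quad\text{for all }v\text{ and all }S\text{ with }\#S\le k.\tag{5.3}$$

Take an unselected row $y$, and a round with picks $y_1,\dots,y_d$. Then $y=\sum_sa_sy_s$. Among the rows available in that round, $y_s$ has the largest absolute component along the $s$-th Gram–Schmidt direction. Hence $|a_s|\le1+\sum_{s'>s}|a_{s'}|$, which gives $\sum_sa_s^2\le4^K$. Therefore $(y^\top v)^2\le4^K\sum_s(y_s^\top v)^2$. Averaging over the $k$ rounds gives $(y^\top v)^2\le4^K|Y_{S'}v|^2/k$, and (5.3) follows.

We prove the first two conclusions by induction. Let $k=k_r$ with $2k\le k_*$, and put $\tau=\tau_{Kk}$ and $M=U^\top X_r$. Then

$$GX_r=(U+E)M,\qquad E=(G-UU^\top)X_rM^{-1}.$$

If $\#S\le2Kk$, applying (i) to $S\cup\operatorname{supp}X_r$ gives

$$\|E_S\|\le\tau_{3Kk}/\sqrt{3\tau}\le\sqrt\tau.$$

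Since $M$ is invertible, (5.3) for $GX_r$ implies (5.3) for $U+E$, with the same set $S'=S_{r+1}$. We compare $S'$ with the set given by (ii) at size $2k$. Using $\tau_{2k}\ge\tau/\sqrt K$, we get

$$s_{\min}\big((U+E)_{S'}\big)\ge(1+4^K)^{-1/2}\big(\Lambda_K^{1/2}K^{-1/4}-1\big)\sqrt\tau\ge4\sqrt\tau$$

for $\Lambda_K$ large. The matrix $X_{r+1}$ is an orthonormal basis of the column space of $(U+E)_{S'}$, and $\#S'\le2Kk$. Thus

$$s_{\min}(U^\top X_{r+1})\ge4\sqrt\tau-\|E_{S'}\|\ge3\sqrt\tau.$$

Since $9\tau\ge3\tau_{2Kk}$, the induction is complete. The third conclusion follows from the first two and (i). ∎

We turn to the lower bounds, which rest on one inequality for random permutations.

**Lemma 5.5.** *Let $w_1\ge\dots\ge w_n\ge0$, and let $v_i$ be real numbers with $|v_i|\le w_i$. Let $\Xi=\sum_i\epsilon_iv_iv_{\sigma(i)}$, where the signs $\epsilon_i$ and the permutation $\sigma$ are uniform and independent. For $\lambda\ge0$ and $0\le k\le n$,*

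$$\log\mathbb Ee^{\lambda\Xi}\le2\lambda\sum_{i\le k}w_i^2+\frac{\lambda^2}{2n}\Big(\sum_{i>k}w_i^2e^{\lambda w_i^2/2}\Big)^2.$$

*Proof.* We have $\mathbb Ee^{\lambda\Xi}\le\mathbb E\prod_i\cosh(\lambda w_iw_{\sigma(i)})$. Consider the terms with $i\le k$ or $\sigma(i)\le k$. By $\cosh x\le e^x$ and Cauchy–Schwarz, their product is at most $\exp(2\lambda\sum_{i\le k}w_i^2)$.

For the other terms, put $\bar w_i=w_i\mathbf 1\{i>k\}$. A uniformly permuted vector is negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative increasing functions of its distinct coordinates is at most the product of the means. Hence

$$\mathbb E\prod_i\cosh(\lambda\bar w_i\bar w_{\sigma(i)})\le\exp\Big(\frac1n\sum_{i,i'>k}\{\cosh(\lambda w_iw_{i'})-1\}\Big).$$

To finish, use $\cosh x-1\le x^2e^x/2$ for $x\geq 0$ and $w_iw_{i'}\le(w_i^2+w_{i'}^2)/2$. ∎

By symmetry, the factors can be generated in two stages. First draw an i.i.d. sample and order it so that $|f_{(1)}|\ge\dots\ge|f_{(n)}|$. Then apply uniform signs and a uniform permutation. Let $\mathbb P_\theta^\circ$ be the law of the data in the Gaussian submodel given the ordered sample.

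This law is a mixture over a parameter $\vartheta$ consisting of $B$, the signs and the permutation. Let $L_\vartheta$ be the likelihood ratio of one component with respect to $\mathbb P_0$. For independent copies $\vartheta,\vartheta'$, the disjoint supports of the loading columns give

$$\mathbb E_0L_\vartheta L_{\vartheta'}=\exp\Big(\theta\sum_{r\le K}R_r\Xi_r\Big),\qquad R_r=(B^\top B')_{rr},\quad \Xi_r=\sum_if_{ir}f'_{ir}.\tag{5.4}$$

The $R_r$ are independent averages of $q$ signs, and they are independent of the $\Xi_r$. Each $\Xi_r$ has the law in Lemma 5.5, with $v_i$ the $r$-th coordinate of $f_{(i)}$.

We also record four properties of $h$ on $(0,1]$. It is increasing, $h(u)/u$ is nonincreasing, $h(u)\ge u$, and $h(uv)\ge h(u)h(v)$.

**Lemma 5.6.** *If $\theta|f_{(i)}|^2h(i/n)\le\eta$ for all $i$, then $\operatorname{TV}(\mathbb P^\circ_\theta,\mathbb P_0)\le C\eta$ for large $n$.*

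*Proof.* Apply Lemma 5.5 to $\theta\Xi_r/\eta$ with $w_i^2=1/h(i/n)$. Given $\lambda>0$, let $k\le n$ be the largest positive integer with $k\log(en/k)<4\lambda^2n$, or zero if there is none. If $k\geq1$, then

$$\sum_{i\le k}w_i^2\le\frac1{h(k/n)}\sum_{i\le k}\frac1{h(i/k)}\le C\sqrt{nk\log(en/k)}\le C\lambda n.$$

For $i>k$ we have $\lambda w_i^2\le\frac12\log(en/i)$. Therefore

$$\sum_{i>k}w_i^2e^{\lambda w_i^2/2}\le\sum_iw_i^2(en/i)^{1/4}\le Cn.$$

So $\mathbb Ee^{\lambda\theta\Xi_r/\eta}\le e^{C\lambda^2n}$, and by symmetry this holds for all real $\lambda$.

Now average (5.4), using $\mathbb Ee^{sR_r}\le e^{s^2/(2q)}$ and Hölder's inequality. With $\zeta\sim N(0,1)$, the chi-square divergence satisfies

$$1+\chi^2(\mathbb P_\theta^\circ\,\|\,\mathbb P_0)\le\max_r\mathbb Ee^{K\theta^2\Xi_r^2/(2q)}=\max_r\mathbb Ee^{\zeta\sqrt{K/q}\,\theta\Xi_r}\le\mathbb Ee^{C\eta^2\zeta^2}.$$

For small $\eta$ this is at most $1+C\eta^2$, which gives the claim. For other $\eta$ the claim follows from $\operatorname{TV}\le1$. ∎

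**Lemma 5.7.** *Suppose $\mathbb E|f|^{2+\gamma}<\infty$ for some $\gamma>0$. For $0<\lambda<1$, put*

$$\Psi(\lambda)=2\lambda\,\mathbb E\big[|f|^2;\ |f|^2>\gamma\lambda^{-1}\log(1/\lambda)\big]+\lambda^2\big(2\mathbb E|f|^2+\mathbb E|f|^{2+\gamma}\big)^2.$$

*Fix $\theta<1/(2K^{3/2})$ and $\rho_0>0$. Assume that $\Psi(2K\theta\rho)\le c\rho^2/(10K)$ for all $\rho\in[\rho_0,\sqrt K]$. Then, in the Gaussian submodel, every unit-vector estimator satisfies*

$$\limsup_n\mathbb E|\Pi_B\widehat v|^2\le\sqrt K\rho_0.$$

*Proof.* If $|f|^2\le\gamma\lambda^{-1}\log(1/\lambda)$, then $e^{\lambda|f|^2/2}\le2+|f|^\gamma$. Indeed, either $\lambda|f|^2\le1$, or $e^{\lambda|f|^2/2}\le\lambda^{-\gamma/2}\le|f|^\gamma$.

Apply Lemma 5.5 with $w_i=|f_{(i)}|$, and with $k$ the number of $w_i^2$ above that cutoff. By the law of large numbers and $q/n\to c/K$, whp the ordered sample satisfies

$$\max_r\log\mathbb Ee^{2K\theta\rho\,\Xi_r}\le q\rho^2/8$$

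for each of the finitely many values $\rho=2^j\rho_0\le\sqrt K$, $j\geq 0$. Fix such a sample.

Let $R=(R_1,\dots,R_K)$, so that $|R|\le\sqrt K$. If $|R|>\rho_0$, then $\rho<|R|\le2\rho$ for one of these values of $\rho$. The moment generating function of $\Xi_r$ is even and nondecreasing on $[0,\infty)$. By Hölder's inequality, the mean of (5.4) given $R$ is therefore at most $e^{q|R|^2/8}$. Put

$$M=\mathbb E_{\vartheta,\vartheta'}\big[L_\vartheta L_{\vartheta'}\mathbf 1\{|R|>\rho_0\}\big],\qquad L=\mathbb E_\vartheta L_\vartheta.$$

We obtain

$$\mathbb E_0M\le e^{-q\rho_0^2/8}\,\mathbb Ee^{q|R|^2/4}\le2^{K/2}e^{-q\rho_0^2/8}.$$

Now draw $\vartheta,\vartheta'$ independently from the posterior given the data and the ordered sample. Call their overlap vector $\widetilde R$. Since $M\le L^2$,

$$\mathbb P_\theta^\circ(|\widetilde R|>\rho_0)=\mathbb E_0(M/L)\le\mathbb E_0\sqrt M\to0.$$

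Hence, unconditionally, $\limsup_n\mathbb E|\widetilde R|^2\le\rho_0^2$.

Let $b^{(r)}$ be the $r$-th column of $B$, and let $\Sigma_r$ be the posterior mean of $b^{(r)}b^{(r)\top}$. Then $\mathbb E\|\Sigma_r\|_F^2=\mathbb E\widetilde R_r^2$, and

$$\mathbb E|\Pi_B\widehat v|^2=\sum_r\mathbb E\,\widehat v^\top\Sigma_r\widehat v\le\sum_r(\mathbb E\widetilde R_r^2)^{1/2}\le\sqrt K\,(\mathbb E|\widetilde R|^2)^{1/2}.\qquad∎$$

Finally, let $t(u)=\inf\{t\ge0:\mathbb P(|f|>t)\le u\}$. Daniels (1945) showed that the order statistics of $n$ uniform variables satisfy $U_{(i)}\ge\epsilon i/n$ for all $i$ with probability exactly $1-\epsilon$. Since $t(\cdot)$ is nonincreasing and maps a uniform variable to a copy of $|f|$,

$$\mathbb P\big(|f_{(i)}|\le t(\epsilon i/n)\text{ for all }i\big)\ge1-\epsilon,\qquad 0<\epsilon<1.\tag{5.5}$$

### 5.2 Proof of Theorem 2.2 and Corollary 2.3

**Part (a).** Let $\Gamma'$ be the supremum of $t^2h(\pi_t)$ over positive $t\ge\mu/2$. The function $h$ is subadditive because $h(u)/u$ is nonincreasing. For $t\ge\mu/2$, this gives

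$$t^2h(\mathbb P(|f|>t))\le\sum_{j\ge0}t^2h(\pi_{2^jt})\le\tfrac43\Gamma'.$$

For $t<\mu/2$, the left side is at most $(\mu/2)^2\le2(\mu/2)^2h(\mathbb P(|f|>\mu/2))$. Hence $\Gamma\le3\Gamma'$.

If $\theta\Gamma>C_*$, we can therefore fix $t\ge\mu/2$ with $\theta t^2h(\pi_t)>C_*/3$. The number $\nu=N\pi_t$ is of order $n$, and

$$\frac{\theta t^2\nu}{\ell_\nu}=\sqrt{\frac N{n+p}}\;\theta t^2h(\pi_t)\ge C_*/C.$$

By Lemma 5.1, $\mathcal W_t\subset\mathcal I$ whp. For $C_*$ large enough, Lemma 5.2 gives $\lambda_K(G[\mathcal W_t])\ge2\omega\ell_{2\nu}$ and $\#\mathcal W_t\le2\nu$ whp. Together with Lemma 2.1, this proves $\widehat K_{\rm scan}=K$ whp.

The leading eigenvectors of $G[\mathcal W_t]$ have score $J\ge\omega\ell_{2\nu}$, which is of order $n$. Lemma 5.3 gives the claim about the overlap.

**Part (b).** Replacing $(f,\theta)$ by $(f/\sqrt\Gamma,\theta\Gamma)$, we may assume $\Gamma=1$ and $\theta<1$. Then $t(u)^2\le1/h(u)$. On the event in (5.5),

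$$\theta|f_{(i)}|^2h(i/n)\le\theta/h(\epsilon)\le\theta/\epsilon.$$

Lemma 5.6 and convexity give $\operatorname{TV}(\mathbb P_\theta,\mathbb P_0)\le\epsilon+C\theta/\epsilon$. Taking $\epsilon=\sqrt\theta$ proves the first claim.

For $t\ge1$, the probability $u=\mathbb P(|f|>t)$ satisfies $u\le t^{-4}\log(e/u)$. Considering separately $u\le t^{-4}$ and $u>t^{-4}$, we get

$$\mathbb P(|f|>t)\le t^{-4}(1+4\log t).\tag{5.6}$$

Hence $\mathbb E|f|^3\le C$, and $\mathbb E[|f|^2;|f|^2>s]\le Cs^{-1}\log(es)$ for $s\ge1$. With $\gamma=1$, this gives $\Psi(\lambda)\le C\lambda^2$ for $\lambda\le1/e$. If $\theta\le1/C_*$ with $C_*$ large, Lemma 5.7 applies for every $\rho_0>0$. This proves the second claim.

**Corollary 2.3.** If $\Gamma<\infty$, then (5.6) after rescaling shows that (2.3) fails. Conversely, if $\mathbb P(|f|>t)=O(t^{-4}\log t)$, then $h(\mathbb P(|f|>t))=O(t^{-2})$ by monotonicity, so $\Gamma<\infty$. Thus (2.3) is equivalent to $\Gamma=\infty$. ∎

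### 5.3 Proof of Theorem 2.5

**Part (a).** Let $t_n=(M\ell_1/\theta)^{1/2}$, where $M$ is a large constant. Then $t_n\to\infty$, and

$$\nu_n:=N\pi_{t_n}\asymp Nt_n^{-\alpha}\asymp(\theta/\theta_n^*)^{\alpha/2}\to\infty.$$

For large $n$, every $i\in\mathcal W_{t_n}$ has $M\ell_1/4\le|g_i|^2\le16M\ell_1$. If $M$ is large enough, Lemma 5.1 gives $\mathcal W_{t_n}\subset\widehat S$ whp.

By the same lemma, every $i\in\widehat S$ has $|g_i|^2\ge\ell_1/C$, and hence $\max(|f_{2i}|,|f_{2i-1}|)\ge t_n/C$. The number of such indices is binomial with mean at most $C\nu_n$. So whp

$$\nu_n/4\le\#\widehat S\le C\nu_n.\tag{5.7}$$

Eigenvalue interlacing and Lemma 5.2 give

$$\lambda_K(G[\widehat S])\ge\lambda_K(G[\mathcal W_{t_n}])\ge\ell_1\big(\nu_n/C-C-C\sqrt{\nu_n}\big).$$

Since $\ell_{\#\widehat S}\le C\sqrt{\nu_n}\,\ell_1$, it follows that

$$\lambda_K(G[\widehat S])/\ell_{\#\widehat S}\to\infty\quad\text{in probability}.\tag{5.8}$$

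Thus $\widehat K_{\rm ext}\ge K$ whp, and Lemma 2.1 gives the reverse inequality.

**Part (b).** Put $a_n=\theta_n/\theta_n^*$ and $\beta=2/\alpha-1/2>0$. We have $t(u)\le Cu^{-1/\alpha}$ and $\log n\le\log(en/i)\log(ei)$. On the event in (5.5), therefore,

$$\theta_n|f_{(i)}|^2h(i/n)\le C\epsilon^{-2/\alpha}a_n\,i^{-\beta}\sqrt{\log(ei)}\quad\text{for all }i.\tag{5.9}$$

If $a_n\to0$, Lemma 5.6 gives $\limsup_n\operatorname{TV}(\mathbb P_{\theta_n},\mathbb P_0)\le\epsilon$ for every $\epsilon>0$.

Suppose next that $a_n$ is bounded along a subsequence, and work on that subsequence. Take $\epsilon=1/2$, and choose $\eta$ so that the bound in Lemma 5.6 is at most $1/2$. The right side of (5.9) is at most $\eta$ for all $i$ beyond a fixed $i_0$. For $i\le i_0$ and large $n$, the left side is at most $\eta$ if $|f_{(1)}|\le bn^{1/\alpha}$, where $b>0$ is a small constant.

The probability of this last event has a positive limit. Both this event and the event in (5.5) are decreasing in the independent variables $|f_i|$. By Harris's inequality they are positively correlated, so their intersection has probability at least some $p_0>0$ for large $n$. Hence $\operatorname{TV}(\mathbb P_{\theta_n},\mathbb P_0)\le1-p_0/2$. ∎

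### 5.4 Proof of Theorem 2.6

**Part (a).** We keep $t_n$, $\nu_n$ and $\beta$ from Section 5.3. By Theorem 2.5, $\widehat K_{\rm ext}=K$ whp. We verify the conditions of Lemma 5.4 with $\tau_k=\omega\ell_k$.

*Condition (i).* Since $\theta$ is fixed, (5.7) shows that $k_0$ exceeds a positive power of $n$ and that $k_0=o(n)$. By Lemmas 2.1(b) and 5.1, the diagonal of $UU^\top$ on $\mathcal I$ is at most $CT_n=o(\ell_{k_0})$. So (i) follows from Lemma 2.1(a).

*Condition (iii).* We have $s_{\min}(U^\top X_0)^2\ge\lambda_K(G[\widehat S])-\omega\ell_{k_0}$, so (iii) follows from (5.8).

*Condition (ii).* Put $\theta'=\min(\theta,1/e)$ and $L=\log(1/\theta')$. For a small constant $\eta$, let

$$u=\eta\,(\theta'/\sqrt L)^{1/\beta},\qquad k_*=uN.$$

For large $t$ we have $\pi_t\asymp t^{-\alpha}$. So for each $k\in[\nu_n/4,k_*]$ there is a power of two $t\ge\mu/2$ with

$$k/C\le N\pi_t\le k/2,\qquad t\asymp(N/k)^{1/\alpha},\qquad t\le Ct_n.$$

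On each of these sets $\mathcal W_t$ we have $|g_i|^2\le C\ell_1$, so whp they all lie in $\mathcal I$. The failure probabilities in Lemma 5.2 are dominated by a geometric series with sum at most $C/\nu_n$. Hence whp, for all such $k$, we have $\#\mathcal W_t\le k$ and

$$\frac{s_{\min}(U_{\mathcal W_t})^2}{\ell_k}\ge\frac{\theta\,(N/k)^\beta}{C\sqrt{\log(eN/k)}}-C\ge\frac{\theta'u^{-\beta}}{C\sqrt{\log(e/u)}}-C\ge\frac{\eta^{-\beta}}{C\sqrt{\log(e/\eta)}}-C.$$

The last step uses $\log(e/u)\le CL\log(e/\eta)$. A sufficiently small $\eta$, independent of $\theta$, gives (ii).

The last iterate with $k_r\le k_*$ has $k_r>k_*/2$. By Lemma 5.4,

$$J(X_r)\ge\omega\ell_{Kk_r}\ge n\sqrt{u\log(e/u)}/C\ge n\sqrt{uL}/C\ge n\,m_\alpha(\theta)/C.$$

Here we used $1/(2\beta)=\alpha/(4-\alpha)$ and $1/2-1/(4\beta)=-(\alpha-2)/(4-\alpha)$. Lemma 5.3 completes the proof.

**Part (b).** It suffices to consider small $\theta$. Take $\gamma=(\alpha-2)/2$. Since $\mathbb E[|f|^2;|f|^2>s]\le Cs^{-(\alpha-2)/2}$,

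$$\Psi(\lambda)\le C\lambda^{\alpha/2}\{\log(1/\lambda)\}^{-(\alpha-2)/2}+C\lambda^2.$$

For $\lambda=2K\theta\rho$ with $\rho\le\sqrt K$ and $\theta$ small, we have $\log(1/\lambda)\ge\frac12\log(1/\theta)$. Therefore

$$\frac{\Psi(2K\theta\rho)}{\rho^2}\le C\Big(\frac{m_\alpha(\theta)}\rho\Big)^{(4-\alpha)/2}+C\theta^2.$$

Lemma 5.7 applies with $\rho_0$ equal to a large constant times $m_\alpha(\theta)$. ∎

### 5.5 Proof of Corollary 2.8

In this proof, constants may depend on $\lambda$ and on the prior. Let $G$ be the symmetric matrix with zero diagonal and entries $\sqrt n\,Y_{ij}$, and put $U=\lambda^{1/4}\xi$. Then $G=UU^\top-\operatorname{diag}(UU^\top)+W$, where $x^\top Wx$ is centered Gaussian with variance at most $2n$ for each unit vector $x$.

Let $\tau_k=\omega\sqrt{nk\log(en/k)}$ for $k\le n$ and $\tau_k=\tau_n$ for $k>n$, with $\omega$ a large constant. Since $\alpha>2$, we can choose

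$$k_0=\lceil n^a\rceil,\qquad \frac{4-\alpha}\alpha<a<\frac{4-\alpha}2.$$

The following hold whp.

- By the net argument, $\|W[S]\|\le\tau_{\#S}/2$ for all $S$. Also, $\max_{i,j}|W_{ij}|\le3\sqrt{n\log n}$.
- The two largest $|U_i|$ lie between $n^{1/\alpha}/\sqrt{\log n}$ and $n^{1/\alpha}\sqrt{\log n}$.
- For all $k_0\le k\le n/C$, at least $k+1$ of the $|U_i|$ exceed $(n/k)^{1/\alpha}/C$. This follows from Chebyshev's inequality at dyadic values of $k$.

We apply Lemma 5.4 with $K=1$, $N=n$ and $\mathcal I=[n]$. The lower bound on $a$ gives $\max_iU_i^2=o(\tau_{k_0})$, so (i) holds. The third property gives (ii) with $k_*=un$, for a small fixed $u>0$.

For (iii), let $(i_0,j_0)$ be the position of the entry of $G$ of largest modulus. The first two properties imply $|U_{i_0}|\ge n^{1/\alpha}/(2\log^{3/2}n)$. Consequently,

$$\max_{i\ne i_0}\Big|\frac{G_{ii_0}}{U_{i_0}}-U_i\Big|\le6n^{1/2-1/\alpha}\log^2n=o\big((n/k_0)^{1/\alpha}\big),$$

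where the last step uses the upper bound on $a$. Let $X_0$ be column $i_0$ of $G$, restricted to its $k_0$ entries of largest modulus and normalized. By the third property,

$$(U^\top X_0)^2\ge k_0(n/k_0)^{2/\alpha}/C\gg\tau_{k_0},$$

which is (iii).

Let $\widehat x$ be the last iterate with $k_r\le un$, or any unit vector if the iteration fails. By Lemma 5.4, there is a constant $m>0$ such that $(\xi^\top\widehat x)^2\ge mn$ whp. Put $\widehat M=mn\,\widehat x\widehat x^\top$. Then

$$\sum_{i\ne j}(\xi_i\xi_j-\widehat M_{ij})^2\le\sum_{i\ne j}\xi_i^2\xi_j^2-2mn\big\{(\xi^\top\widehat x)^2-\max_i\xi_i^2\big\}+m^2n^2.$$

Finite variance gives $\mathbb E\max_i\xi_i^2=o(n)$. Taking expectations and dividing by $n(n-1)$ bounds the limit superior by $1-m^2$. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* 81, 1203–1227.

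Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 4872–4894.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41, 1780–1815.

Boulin, A. and Bücher, A. (2026). Dimension reduction in multivariate extremes via latent linear factor models. arXiv:2602.23143.

Businger, P. and Golub, G. H. (1965). Linear least squares solutions by Householder transformations. *Numer. Math.* 7, 269–276.

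Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161, 781–815.

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London A* 183, 405–435.

Drees, H. and Sabourin, A. (2021). Principal component analysis for multivariate extremes. *Electron. J. Stat.* 15, 908–943.

Fan, J., Guo, J. and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. *J. Amer. Statist. Assoc.* 117, 852–861.

Feldman, M. J. (2023). Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.

Gopikrishnan, P., Meyer, M., Amaral, L. A. N. and Stanley, H. E. (1998). Inverse cubic law for the distribution of stock price variations. *Eur. Phys. J. B* 3, 139–140.

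Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104, 682–693.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173, 859–929. arXiv:1611.03888.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Nadakuditi, R. R. and Edelman, A. (2008). Sample eigenvalue based detection of high-dimensional signals in white noise using relatively few samples. *IEEE Trans. Signal Process.* 56, 2625–2638.

Nagda, A. and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

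Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Qiu, J., Li, Z. and Yao, J. (2025). Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. *J. Amer. Statist. Assoc.* arXiv:2309.00870.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, M., Wang, J. and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

Yu, L., He, Y. and Zhang, X. (2019). Robust factor number specification for large-dimensional elliptical factor model. *J. Multivariate Anal.* 174, 104543.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.* 14, 899–925.
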